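# The Price of Function Sharing: Kolmogorov's Theorem for Every Permutation Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov–Arnold Networks (KANs) rest on Kolmogorov's theorem: two layers and $2n+1$ hidden neurons represent every continuous function of $n$ variables. Function Sharing KANs (FS-KANs) make each layer equivariant to a permutation group $G$. This paper determines, up to a polynomial and for every $G$, the width at which Kolmogorov's theorem holds under function sharing. The answer is governed by the index of the subgroup $T$ generated by the transpositions in $G$. A fixed hidden layer of $(2n+1)[G:T]$ neurons represents every continuous invariant function exactly. Conversely, even approximation requires an orbit of at least $[G:T]^{1/3}$ hidden neurons, whatever the activations and the number of channels. The exponent $1/3$ cannot be raised above $1/2$. For point clouds, graphs, rating matrices, hierarchical sets and weight spaces, the smallest sufficient orbit size is exactly $[G:T]$. The proof of the lower bound combines a spectral inequality with a commutator argument and does not use the classification of finite simple groups.

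## 1 Introduction

The usual way to build a permutation symmetry into a network is to let the group permute the neurons of each layer and to tie parameters along orbits. The designer must then decide how the group acts on the hidden neurons. Small orbits are cheap but may lose expressive power. Orbits as large as the group give universality (Ravanbakhsh, 2020), but they are rarely affordable.

KANs (Liu et al., 2024) place a learnable univariate function on every edge. They are motivated by the theorem of Kolmogorov (1957), by which every continuous $f:[0,1]^n\to\mathbb R$ can be written as
$$f(x)=\sum_{q=1}^{2n+1}\Phi_q\Big(\sum_{p=1}^n\phi_{q,p}(x_p)\Big),$$
with inner functions that do not depend on $f$. Elbaz et al. (2026) obtained equivariant KANs for all permutation groups by tying these functions along orbits. They showed that the resulting FS-KANs and parameter-sharing MLPs simulate each other when the depth may double.

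That equivalence does not say what happens to the theorem behind KANs. Can Kolmogorov's two-layer formula be made to respect a given symmetry, and with how many neurons? Averaging over the group gives $(2n+1)|G|$ neurons. The question is how much of the factor $|G|$ is necessary.

**Our approach.** A neuron that adds shared functions of the coordinates has more symmetry than it was given. If the subgroup $H$ fixes the neuron, its value is unchanged by *all* permutations within the orbits of $H$. This extra symmetry is harmless when it already belongs to $G$, and so the transpositions of $G$ cost nothing. We prove that nothing else in any permutation group gives more than a polynomial saving.

**Contributions.** **(i)** Our main result is a lower bound for every permutation group: universal approximation by two-layer FS-KANs requires a hidden orbit of size at least $[G:T]^{1/3}$. **(ii)** Together with an exact representation of width $(2n+1)[G:T]$, this classifies the symmetries for which Kolmogorov's theorem holds at polynomial width. **(iii)** We find the optimal orbit size for the standard data types, and give a class of groups on which the optimal exponent is exactly $1/2$.

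## 2 Related Work

**Universality of equivariant networks.** Group averaging and regular hidden representations give universal approximation (Yarotsky, 2022; Ravanbakhsh, 2020). Maron et al. (2019) used the Vandermonde polynomial to show that the alternating group requires tensors of order linear in $n$. Our sign test, Lemma B.2, is a localized form of their obstruction. Pacini et al. (2025a) describe the closure of shallow invariant MLPs by differential operators, and Pacini et al. (2025b) study the effect of depth and readout layers. For sets, Wagstaff et al. (2022) and Syed et al. (2026) bound the latent dimension from below. We bound a different resource, the size of a hidden orbit, which is also used as a complexity measure for symmetric circuits (Dawar & Wilsenach, 2020).

**Kolmogorov's theorem and its symmetric versions.** Kahane (1975) proved Kolmogorov's theorem by a Baire category argument, and Sternfeld (1985) showed that $2n+1$ is optimal. Alesiani et al. (2025, Remark A.4) asked whether the formula with $S_n$-shared inner functions is universal. A symmetric formula of this kind is stated by de Carvalho (2026), and Siegel et al. (2026) use Kolmogorov's shifted grids to approximate symmetric functions. Our upper bound adapts Kahane's proof and is the easy half of the paper; we claim no priority for its $S_n$ case. The lower bound borrows two classical ideas: the commutator argument of Bochert (1889), and the averaging of codeword weights of Plotkin (1960), of which Lemma B.4 is a noncommutative version.

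## 3 Exact Two-Layer Function Sharing Networks

### 3.1 Preliminaries

**Two-layer FS-KANs.** Let $n\ge2$ and $[n]=\{1,\dots,n\}$, and let $G\le S_n$ act by $(g\cdot x)_p=x_{g^{-1}p}$. Input feature channels count as separate coordinates. The hidden neurons form an arbitrary finite $G$-set $Y$, and the network computes
$$F(x)=\sum_{y\in Y}\Phi_y\big(h_y(x)\big),\qquad h_y(x)=\sum_{p=1}^n\phi_{y,p}(x_p).\tag{1}$$
The univariate functions are continuous and shared:
$$\phi_{gy,gp}=\phi_{y,p},\qquad \Phi_{gy}=\Phi_y\qquad(g\in G).$$
The *width* is $|Y|$, and the orbits of $G$ on $Y$ are the *hidden orbits*. This includes hidden tensors of any order with any number of channels.

**Two measures of cost.**

- $\kappa(G)$ is the least width of a fixed hidden layer $(h_y)_{y\in Y}$ with which every continuous $G$-invariant function on $[0,1]^n$ has the form (1).
- $\mu(G)$ is the least $M$ such that networks (1) whose hidden orbits have size at most $M$ are uniformly dense in those functions. Here the width is unlimited, and both layers may depend on the target.

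Clearly $\mu(G)\le\kappa(G)$.

**Young subgroups and transpositions.** A *Young subgroup* is the product of the symmetric groups on the parts of a partition. For a permutation group $H$, let $W_H$ be the Young subgroup whose parts are the orbits of $H$. Since $\phi_{y,p}$ depends only on the orbit of $p$ under the stabilizer $G_y$,
$$h_y\ \text{ is invariant under }\ W_{G_y}.\tag{2}$$
Let $T$ be the subgroup generated by the transpositions that lie in $G$. It is a normal Young subgroup of $G$.

### 3.2 A universal hidden layer

The construction uses one block of $2n+1$ neurons for each coset (proof in Appx. B.2).

**Proposition 1.** *Let $W\le S_n$ be a Young subgroup. There is a hidden layer with $2n+1$ orbits, each of size $[G:G\cap W]$, with which every continuous function invariant under both $G$ and $W$ has the form (1). Taking $W=T$ gives*
$$\mu(G)\le[G:T],\qquad \kappa(G)\le(2n+1)[G:T].$$

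### 3.3 Examples and important cases

For the usual data types, the orbits in Proposition 1 cannot be made smaller (proof in Appx. B.3).

**Proposition 2.** *We have $\mu(G)=[G:T]$ in each of the following cases:*

1. *$G$ consists of even permutations.*
2. *$G$ acts faithfully on each of two disjoint invariant sets of coordinates.*
3. *Every coordinate is moved by some transposition in $G$.*
4. *$G=S_a\times S_b$ acts on $a\times b$ matrices, with $3\le a\le b$.*

Case 2 covers every group once the input has two feature channels. It also covers adjacency tensors, by splitting diagonal from off-diagonal entries, and weight spaces, by splitting biases from weights.

| Data | Group | $\mu(G)$ |
|---|---|---|
| Set of $m$ scalars | $S_m$ | $1$ |
| Set of $m$ points in $\mathbb R^d$, $d\ge2$ | $S_m$ | $m!$ |
| Set of $m$ sets of $k\ge2$ scalars | $S_k\wr S_m$ | $m!$ |
| Tensor of order $k\ge2$ on $m$ nodes | $S_m$ | $m!$ |
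| $a\times b$ rating matrix, $a,b\ge3$ | $S_a\times S_b$ | $a!\,b!$ |
| Weights and biases of an MLP with hidden widths $d_i$ | $\prod_i S_{d_i}$ | $\prod_i d_i!$ |

In each row, this determines $\kappa(G)$ within a factor of $2n+1$.

## 4 A Theoretical Analysis of the Width for Arbitrary Groups

We now turn to the main result, which makes no assumption on the group.

**Theorem 3.** *Let $G\le S_n$ and $M<[G:T]^{1/3}$. There is a $G$-invariant function $f:[0,1]^n\to[-1,1]$, $2n$-Lipschitz for the maximum norm, such that*
$$\sup_x|f(x)-F(x)|\ge1$$
*for every network (1), of any width, whose hidden orbits have size at most $M$.*

Below the threshold, no network approximates this target better than the zero function does.

**Proof idea.** We restrict the network to the $n!$ rearrangements of one input and factor out $T$. Call a set of coordinates *even* if it supports no odd element of the group. Antisymmetrizing over a maximal even set produces a subgroup of index at most $M$ that puts all points of the set in different orbits. Commutators show that the orbits of a related subgroup $Q$, also of index at most $M$, are themselves even, apart from exceptions that we control. Even orbits give rise to commuting self-adjoint operators, and a duality under the sign character bounds their mean values. This yields $|Q|\le M^2$, and hence $[G:T]\le M^3$. The full proof is in Appx. B.4.

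Adding Proposition 1 and Sternfeld's theorem determines the width up to a polynomial (proof in Appx. B.5).

**Theorem 4.** *For every $G\le S_n$,*
$$\max\big\{2n+1,\ [G:T]^{1/3}\big\}\ \le\ \kappa(G)\ \le\ (2n+1)\,[G:T].$$

Proposition 2 might suggest that $\mu(G)=[G:T]$ always holds. Groups built from error-correcting codes show that it does not (proof in Appx. B.6).

**Proposition 5.** *Suppose that no orbit of $G$ on $[n]$ contains the support of an odd element of $G$. Then $T=1$ and $\mu(G)\ge|G|^{1/2}$. For every $m=2^r-1$ with $r\ge2$, there is such a group with $n=2m$, $|G|=2^m/(m+1)$ and*
$$\kappa(G)=O\big(n^{5/2}\,|G|^{1/2}\big).$$

**Implications for the design of FS-KANs.** The index $[G:T]$ is computable in polynomial time from generators, by standard membership and order algorithms for permutation groups. The results above therefore give an effective test for a proposed symmetry. They also separate FS-KANs from parameter-sharing MLPs of the same depth (proof in Appx. B.7).

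**Corollary 6.**

1. *For a family of groups $G\le S_n$, the following are equivalent: $\kappa(G)$ is polynomially bounded in $n$; $\mu(G)$ is polynomially bounded; $[G:T]$ is polynomially bounded.*
2. *Networks (1) whose hidden neurons are all fixed by $G$ are universal if and only if $G$ is generated by transpositions. In that case $2n+1$ neurons give exact representation.*
3. *For every $G$, parameter-sharing MLPs with one hidden layer and a continuous activation need a hidden orbit of size $|G|$ to be universal. Two-layer FS-KANs reduce this by a factor of at least $|T|$.*

## 5 Conclusion

Kolmogorov's theorem survives function sharing for every permutation group, at a width polynomially equivalent to $(2n+1)[G:T]$. Symmetry costs nothing for sets of scalars, while the width must be factorial for point clouds and graphs, even for approximation.

The results have limitations. We have not found the best exponent in Theorem 3, and have shown only that it lies in $[1/3,1/2]$. The inner functions in Proposition 1 are merely continuous, as in the classical theorem. Finally, the lower bounds concern Kolmogorov's two-layer form. Deeper networks can avoid them, as Deep Sets does for point clouds (Zaheer et al., 2017). For such data, additional depth is therefore a requirement for universality at polynomial width.

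## A Generalizations

### A.1 More general neurons

The lower bounds on $\mu(G)$ use only that the summand of $y$ in (1) is invariant under $W_{G_y}$. They therefore also hold for vector-valued inner functions, for mean or max aggregation, and for discontinuous or unshared outer functions.

They hold as well for hidden KA layers that are equivariant without sharing functions. If $h_y$ is invariant under $g$, then $\sum_p(\phi_{y,gp}-\phi_{y,p})(x_p)=0$ for all $x$. Each difference is then constant, as observed by Elbaz et al. (2026), and (2) follows.

### A.2 Equivariant outputs

For equivariant maps $[0,1]^n\to\mathbb R^n$, Theorem 3 applies to any one coordinate of the target $(f,\dots,f)$, by Appx. A.1.

Conversely, width $n(2n+1)[G:T]$ suffices. Let $(f_1,\dots,f_n)$ be equivariant, and pick one index $p$ in each orbit. The function $f_p$ is invariant under the Young subgroup $T_p\le G_p$, so $f_p=\sum_q\Phi_q\circ h_q$ as in (5) below. Let the neuron $(q,gT_p)$ compute $h_q(g^{-1}\cdot x)$, and connect it only to output $gp$, through $\Phi_q/[G_p:T_p]$. This is an FS layer, and it computes $f_{gp}$ because $f_p(g^{-1}\cdot x)=f_{gp}(x)$. The width bound follows since $[T:T_p]$ is at most the size of the orbit of $p$.

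## B Proofs

### B.1 Key supporting lemmas

We use three standard facts about permutation groups (see Dixon & Mortimer, 1996).

- **(F1)** A subgroup of a transitive group that has $j$ orbits has index at least $j$.
- **(F2)** If the supports of two permutations meet in exactly one point, their commutator is a 3-cycle moving that point.
- **(F3)** A set of 3-cycles whose supports form a connected hypergraph on $C$ generates $\mathrm{Alt}(C)$.

Let $R$ be a finite set and $K\le P\le\mathrm{Sym}(R)$. Let $V$ be the Euclidean space of real functions on $\mathrm{Sym}(R)$, with the orthogonal action $(\pi v)(\tau)=v(\pi^{-1}\tau)$. Write $V^U$ for the vectors fixed by a subgroup $U$. We say that $(K,P)$ is **$M$-covered** if
$$\mathbf 1_K\in\sum_{H\le P,\ [P:H]\le M}V^{W_H}.\tag{3}$$
For $D\subseteq R$, write $K[D]=K\cap\mathrm{Sym}(D)$ for the elements of $K$ supported in $D$. The set $D$ is **even** if $K[D]$ contains no odd permutation. A group **separates** $D$ if no two points of $D$ lie in the same orbit.

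**Lemma B.1 (reduction to one input).** *If $(G,G)$ is not $M$-covered, then a function $f$ as in Theorem 3 exists. In particular, $(G,G)$ is $\mu(G)$-covered.*

*Proof.* Let $\mathcal F$ be the sum in (3), and let $a=(1/n,2/n,\dots,1)$. If the hidden orbits of $F$ have size at most $M$, then $[G:G_y]\le M$ for every $y$. By (2), the function $\tau\mapsto F(\tau\cdot a)$ lies in $\mathcal F$.

The space $\mathcal F$ is $G$-stable, since $gV^{W_H}=V^{W_{gHg^{-1}}}$. The component $\nu$ of $\mathbf 1_G$ orthogonal to $\mathcal F$ is therefore $G$-invariant, and it is nonzero by assumption. Define
$$f(x)=\sum_{\tau\in S_n}\operatorname{sign}(\nu(\tau))\,\max\{0,\ 1-2n\|x-\tau\cdot a\|_\infty\}.$$
The points $\tau\cdot a$ are at least $1/n$ apart, so the bumps have disjoint interiors. Thus $f$ is $G$-invariant, $2n$-Lipschitz and bounded by $1$. Finally,
$$\sum_\tau\nu(\tau)\,(f-F)(\tau\cdot a)=\sum_\tau|\nu(\tau)|,$$
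so $|f-F|\ge1$ at one of these points. ∎

**Lemma B.2 (sign test).** *If $(K,P)$ is $M$-covered and $D$ is even, then some $H\le P$ of index at most $M$ separates $D$.*

*Proof.* The functional $v\mapsto\sum_{\pi\in\mathrm{Sym}(D)}\operatorname{sgn}(\pi)v(\pi)$ takes the value $|K[D]|>0$ at $\mathbf 1_K$. If $H$ does not separate $D$, then $W_H$ contains a transposition of two points of $D$, and the functional vanishes on $V^{W_H}$. ∎

Call the orbits of $T$ *classes*. Choose a set $R\subseteq[n]$ with one point in each class, and identify each class with its representative. Let $P\le\mathrm{Sym}(R)$ be the group induced by $G$ on the classes, and let $K=G\cap\mathrm{Sym}(R)$.

**Lemma B.3 (removing transpositions).** *With this notation, $|P|=[G:T]$, and $K$ is a normal subgroup of $P$ with no transposition. It is the kernel of the action of $P$ on the classes of size at least two. If $(G,G)$ is $M$-covered, then so is $(K,P)$.*

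*Proof.* The kernel of the action of $G$ on the classes is $T$, which gives $|P|$. An element of $K$ fixes all points outside $R$. It therefore preserves each class of size at least two and fixes it pointwise. Conversely, an element of $G$ that preserves each such class can be multiplied by an element of $T$ to lie in $K$. This identifies $K$ with the stated kernel. Every transposition of $G$ acts within a class, so none lies in $K$.

We claim that for each $H\le G$ there is $H'\le P$ with $[P:H']\le[G:H]$, each of whose orbits lies in an orbit of $H$.

Let $\bar H$ be the image of $H$ in $P$. Color each $r\in R$ by its $H$-orbit in $[n]$, and let $H'$ be the subgroup of $\bar H$ preserving this coloring. For an orbit $\mathcal O$ of $\bar H$, let $j_{\mathcal O}$ be the number of $H$-orbits on the union of the classes in $\mathcal O$. Counting colorings gives
$$[\bar H:H']\le\prod_{\mathcal O}j_{\mathcal O}^{|\mathcal O|}.$$
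Each of these $H$-orbits meets every class in $\mathcal O$, so $T\cap H$ has at least $j_{\mathcal O}$ orbits on each such class. Since $T\cap H$ lies in the product of its projections to the classes, (F1) gives
$$[T:T\cap H]\ge\prod_{\mathcal O}j_{\mathcal O}^{|\mathcal O|}.$$
Hence $[P:H']\le[P:\bar H]\,[T:T\cap H]=[G:H]$, which proves the claim.

Now restrict functions on $S_n$ to $\mathrm{Sym}(R)$. This sends $\mathbf 1_G$ to $\mathbf 1_K$. Because $W_{H'}\le W_H$, it sends $W_H$-invariant functions to $W_{H'}$-invariant functions. ∎

For the last lemma, let $K\le P$ again be arbitrary. Let $Q\le P$, and let $O_1,\dots,O_m$ be a partition of $R$ into $Q$-invariant sets. For $J\le Q$, let $J_j$ be the group induced on $O_j$ by the elements of $J$ that fix $O_1\cup\dots\cup O_{j-1}$ pointwise. Then $J_j\le Q_j$ and $|J|=\prod_j|J_j|$.

**Lemma B.4 (square-root bound).** *Suppose that each $O_j$ contains an even set $D_j$ that no nontrivial subgroup of $Q_j$ separates. If $(K,P)$ is $M$-covered, then $|Q|\le M^2$.*

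If $O_j$ is itself even, the hypothesis holds with $D_j=O_j$.

*Proof.* **The operators.** Put $\ell_j=\log|Q_j|$. For $A\le Q_j$, put $U_A=W_A\cap\mathrm{Sym}(D_j)$. For $0<s<\ell_j$, let $\Pi_j(s)$ be the orthogonal projection onto
$$\sum_{A\le Q_j,\ \log|A|>s}V^{U_A}.$$
This space is the range of the sum of the averaging projections of the groups $U_A$. That sum is self-adjoint, and $\Pi_j(s)$ is a polynomial in it. So $\Pi_j(s)$ is a linear combination of elements of $\mathrm{Sym}(D_j)$. Define
$$L_j=\int_0^{\ell_j}\Pi_j(s)\,ds,\qquad L=\sum_jL_j.$$
The $L_j$ are positive semidefinite. They commute because the sets $D_j$ are disjoint.

**An upper bound on the mean.** Let $\varepsilon$ be multiplication by the sign character. It is an orthogonal involution of $V$, and $\varepsilon\pi\varepsilon=\operatorname{sgn}(\pi)\pi$.

Suppose $\log|A|>s$ and $\log|A'|>\ell_j-s$. Then $|A||A'|>|Q_j|$, so $A\cap A'\ne1$. By hypothesis, two points of $D_j$ lie in one orbit of $A\cap A'$. Their transposition belongs to both $U_A$ and $U_{A'}$. It acts as $+1$ on $V^{U_A}$ and as $-1$ on $\varepsilon V^{U_{A'}}$, so these spaces are orthogonal. Therefore
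$$\Pi_j(s)+\varepsilon\,\Pi_j(\ell_j-s)\,\varepsilon\preceq I,$$
and integration gives $L_j+\varepsilon L_j\varepsilon\preceq\ell_jI$.

Let $v=\mathbf 1_K/\sqrt{|K|}$. Then $\langle v,\pi v\rangle$ equals $1$ for $\pi\in K$ and $0$ otherwise. Write $L_j=\sum_{\pi\in\mathrm{Sym}(D_j)}c_\pi\pi$. Since $D_j$ is even,
$$\langle v,\varepsilon L_j\varepsilon v\rangle=\sum_{\pi\in K[D_j]}\operatorname{sgn}(\pi)c_\pi=\sum_{\pi\in K[D_j]}c_\pi=\langle v,L_jv\rangle.$$
Thus $\langle v,L_jv\rangle\le\ell_j/2$, and summing over $j$ gives
$$\langle v,Lv\rangle\le\tfrac12\log|Q|.\tag{4}$$

**A lower bound on the mean.** Let $H\le P$ have index at most $M$, and put $J=H\cap Q$, so that $|J|\ge|Q|/M$. The orbits of $J_j$ lie in orbits of $H$. Hence $V^{W_H}\subseteq V^{U_{J_j}}$, and this space lies in the range of $\Pi_j(s)$ for every $s<\log|J_j|$.

The projections $\Pi_j(s)$ are nested. The intersection of these ranges is therefore $L_j$-invariant, and $L_j\succeq\log|J_j|$ on it. So $V^{W_H}$ lies in the sum of the eigenspaces of $L_j$ with eigenvalue at least $\log|J_j|$.

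Since the $L_j$ commute, $V^{W_H}$ lies in the sum of the eigenspaces of $L$ with eigenvalue at least $\log(|Q|/M)$. This last subspace does not depend on $H$, so by (3) it contains $v$. Thus $\langle v,Lv\rangle\ge\log(|Q|/M)$. Comparing with (4) gives $|Q|\le M^2$. ∎

### B.2 Proof for Proposition 1

Put $w=2n+1$, and let $c(p)$ be the part of $W$ containing $p$. Following Kahane (1975), we first find continuous functions $\phi_{q,c}$ such that every continuous $W$-invariant $f$ has the form
$$f=\sum_{q=1}^{w}\Phi_q\circ h_q,\qquad h_q(x)=\sum_p\phi_{q,c(p)}(x_p).\tag{5}$$

All norms below are supremum norms. For a $W$-invariant $f$ with $\|f\|=1$, let $\mathcal U_f$ be the set of tuples $(\phi_{q,c})$ for which there are continuous $\Phi_q:\mathbb R\to[-1,1]$ with
$$\Big\|f-\sum_q\Phi_q\circ h_q\Big\|<1-\frac1{2w}.$$
This set is open in the Banach space of tuples. We show that it is dense.

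Let $1/\delta$ be a large integer. For each $q$, delete from $[0,1]$ the open intervals $(i\delta,(i+1)\delta)$ with $i\equiv q\pmod w$. Call the remaining components *$q$-intervals*, and call products of $n$ of them *$q$-boxes*. Each coordinate of a point $x$ is deleted for at most one $q$. So $x$ lies in a $q$-box for all but at most $n$ values of $q$.

As $\delta\to0$, any given tuple can be approximated by tuples in which $\phi_{q,c}$ is constant on each $q$-interval, with all these constants linearly independent over $\mathbb Q$. Then $h_q$ is constant on each $q$-box. Its value determines how many coordinates of each part lie in each $q$-interval. Two $q$-boxes with the same value are therefore $W$-translates of each other.

We may thus let $\Phi_q$ send the value of $h_q$ on a box to $f(\text{center of the box})/w$, and extend it continuously with $|\Phi_q|\le1/w$. If $f$ oscillates by at most $\eta$ on every box, then
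$$\Big|f(x)-\sum_q\Phi_q(h_q(x))\Big|\le\sum_q\Big|\frac{f(x)}w-\Phi_q(h_q(x))\Big|\le\eta+\frac{2n}{w}.$$
For small $\delta$ we have $\eta<1/(2w)$, which proves density.

By Baire's theorem, some tuple lies in $\mathcal U_f$ for all $f$ in a countable dense subset of the unit sphere of the $W$-invariant functions. With this tuple, every $W$-invariant $f$ is approximated within $(1-\frac1{4w})\|f\|$ by outer functions bounded by $\|f\|$. The residual is again $W$-invariant. Iterating and summing the geometric series gives (5).

Now put $S=G\cap W$ and $Y=[w]\times G/S$, and set
$$\phi_{(q,gS),p}=\phi_{q,c(g^{-1}p)},\qquad\Phi_{(q,gS)}=\Phi_q/[G:S].$$
These functions are well defined and shared, and the neuron $(q,gS)$ computes $h_q(g^{-1}\cdot x)$. The output is the average of $f(g^{-1}\cdot x)$ over the cosets. This equals $f(x)$ when $f$ is also $G$-invariant. ∎

### B.3 Proof for Proposition 2

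By Proposition 1, only the lower bounds remain. In cases 1, 2 and 4, we take $K=P=G$ and exhibit an even set $D$ that only the trivial subgroup separates. Lemmas B.1 and B.2 then give $\mu(G)\ge|G|$.

*Case 1.* Take $D=[n]$.

*Case 2.* Take $D$ to be one of the two sets. Faithfulness on the other set gives $G[D]=1$. A subgroup that separates the invariant set $D$ fixes it pointwise, and so is trivial.

*Case 4.* Let $Z=\{(\min(j,a),j):j\in[b]\}$, and let $D$ be its complement. The set $Z$ meets every row and has one cell in every column, so $G[D]=1$.

Suppose $g\ne1$ lies in a subgroup that separates $D$. Each cycle of $g$ has at most one cell in $D$, so at least half of the support of $g$ lies in $Z$. If $g$ moves no row, its support is a union of columns, and the fraction in $Z$ is $1/a<1/2$. Otherwise its support contains two full rows. As $|Z|=b$, the support must then consist of exactly two rows and contain $Z$. This is impossible for $a\ge3$.

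*Case 3.* In Lemma B.3 we have $K=1$, so $R$ is even. Only the trivial subgroup separates $R$, and Lemmas B.1–B.3 give $\mu(G)\ge|P|=[G:T]$. ∎

### B.4 Proof for Theorem 3

By Lemmas B.1 and B.3, it suffices to prove the following statement.

> If $K\trianglelefteq P\le\mathrm{Sym}(R)$, the group $K$ contains no transposition, and $(K,P)$ is $M$-covered, then $|P|\le M^3$.

**Step 1: the 3-cycles of $K$.** The supports of the 3-cycles in $K$ form a hypergraph. Call its nontrivial connected components *cells*, and let $R_0$ be the set of points in no cell. The group $P$ permutes the cells and preserves $R_0$. By (F3),
$$N=\prod_{\text{cells }C}\mathrm{Alt}(C)$$
is a subgroup of $K$, and it is normal in $P$. Every cell $C$ is even, since otherwise $K$ would contain $\mathrm{Sym}(C)$ and hence a transposition.

The commutator of an element of $K$ with an element of $P$ lies in $K$. So (F2) gives:

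> $(\ast)$ If $k\in K$ and $g\in P$, then $\operatorname{supp}k\cap\operatorname{supp}g$ is not a single point of $R_0$.

**Step 2: a maximal even set.** Choose one point from each cell. An element of $K$ supported on the chosen points fixes the other points of each cell. It therefore preserves each cell and is trivial. So the chosen points form an even set. Extend it to a maximal even set $B$.

By maximality, for each $z\notin B$ there is an element $h_z\in K[B\cup\{z\}]$ that moves $z$. It follows that
$$K[R_0\setminus B]=1.\tag{6}$$
Indeed, if $k\in K[R_0\setminus B]$ moved a point $z$, then $\operatorname{supp}k\cap\operatorname{supp}h_z=\{z\}$, contrary to $(\ast)$.

By Lemma B.2, some $H\le P$ of index at most $M$ separates $B$.

**Step 3: a large subgroup that preserves every cell.** Let $H_0$ be the kernel of the action of $H$ on the set of cells, and put $Q=NH_0$. Then $H$ normalizes $Q$, and $|Q|=|H_0|\,[N:N\cap H]$.

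Consider an $H$-orbit of $s$ cells. Their union contains at least $s$ points of $B$, and hence at least $s$ orbits of $H$ on points. Each of these orbits meets each of the $s$ cells. So $N\cap H$ has at least $s$ orbits on each of these cells. Applying (F1) to each $\mathrm{Alt}(C)$, and taking products over the $H$-orbits of cells, we get
$$[N:N\cap H]\ge\prod s^s\ge\prod s!\ge[H:H_0].$$
Therefore $|Q|\ge|H|$, and $[P:Q]\le M$.

It remains to prove $|Q|\le M^2$. We apply Lemma B.4 to the partition of $R$ into the cells and the $H$-orbits in $R_0$. All of these parts are $Q$-invariant. List the even parts first, and take $D_j=O_j$ for them. The remaining parts are $H$-orbits in $R_0$ that are not even. Call them *exceptional*, and let $E$ be their union.

**Step 4: the structure of an exceptional orbit.** Let $O$ be exceptional. By (6) it meets $B$, and since $H$ separates $B$, we have $O\cap B=\{b\}$ for a single point $b$.

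By (6) again, the stabilizer of $b$ in $K[O]$ is trivial. The group $H$ normalizes $K[O]$ and is transitive on $O$, so all point stabilizers in $K[O]$ are trivial. Thus every nonidentity element of $K[O]$ has support exactly $O$. As $K[O]$ contains an odd element but no transposition, $|O|\ge4$. We claim:

> $(\ast\ast)$ Two distinct transpositions of $O$ that normalize $K[O]$ are disjoint.

If $|O|=4$, then $K[O]$ is generated by a 4-cycle. Its normalizer in $\mathrm{Sym}(O)$ has order $8$, so it contains no two overlapping transpositions.

If $|O|\ge5$, let $t$ be a normalizing transposition and let $1\ne k\in K[O]$. The element $t\cdot ktk^{-1}$ lies in $K[O]$ and moves at most four points, so it is trivial. Hence $k$ preserves the support of $t$. Two overlapping transpositions would force $k$ to fix their common point, which is impossible. This proves $(\ast\ast)$.

**Step 5: no element of $Q[E]$ induces a transposition on $O$.** Suppose otherwise, and let $\mathcal T$ be the set of transpositions of $O$ induced by elements of $Q[E]$. They all normalize $K[O]$. Since $H$ normalizes $Q[E]$, the set $\mathcal T$ is invariant under conjugation by $H$. By transitivity and $(\ast\ast)$, it is a perfect matching $o\leftrightarrow\bar o$ of $O$.

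Choose $z\in O\setminus\{b,\bar b\}$ and put $h=h_z$. This element moves $z$ and fixes $O\setminus\{b,z\}$ pointwise.

If $hO=O$, then $h$ induces the transposition $(b\ z)$ on $O$. This normalizes $K[O]$ and overlaps $(b\ \bar b)$, contrary to $(\ast\ast)$. So some $o\in\{b,z\}$ lies outside $hO$. Its partner $\bar o$ is neither $b$ nor $z$, and hence $\bar o\in hO$.

Take $1\ne k\in K[O]$ and put $k'=hkh^{-1}\in K$. The support of $k'$ is $hO$. Every point of $hO\setminus O$ is moved by $h$ and differs from $z$, so it lies in $B$. Hence $hO$ meets any other exceptional orbit $O'$ in at most one point. But $O'$ is the support of an element of $K$, so $(\ast)$ forces $hO\cap O'=\emptyset$. Therefore $hO\cap E\subseteq O$.

Now let $g\in Q[E]$ induce $(o\ \bar o)$ on $O$. Then
$$\operatorname{supp}g\cap\operatorname{supp}k'=\{o,\bar o\}\cap hO=\{\bar o\},$$
which contradicts $(\ast)$.

**Step 6: conclusion.** For an exceptional part $O_j$, take $D_j=O_j\setminus B$. This set is even by (6), and it omits only one point of $O_j$. A nontrivial subgroup of $\mathrm{Sym}(O_j)$ that separates $D_j$ must therefore be generated by one transposition.

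The even parts were listed first, so every element of $Q_j$ is induced by an element of $Q[E]$. By Step 5, $Q_j$ contains no transposition. Lemma B.4 now applies and gives $|Q|\le M^2$. Hence
$$|P|=[P:Q]\,|Q|\le M^3.\qquad∎$$

### B.5 Proof for Theorem 4

Proposition 1 gives the upper bound, and Theorem 3 gives $\kappa(G)\ge\mu(G)\ge[G:T]^{1/3}$.

For the remaining bound we use the theorem of Sternfeld (1985). It states that if $X$ is a compact metric space of dimension $n\ge2$, and $h_1,\dots,h_k\in C(X)$ are such that every $f\in C(X)$ equals $\sum_i\Phi_i\circ h_i$ with continuous $\Phi_i$, then $k\ge2n+1$.

Take for $X$ a closed $n$-dimensional cube inside $\{0<x_1<\dots<x_n<1\}$. Every continuous function on $X$ extends to a symmetric one on $[0,1]^n$: extend it continuously and compose with the sorting map. A hidden layer as in the definition of $\kappa(G)$ therefore satisfies Sternfeld's hypothesis on $X$. ∎

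### B.6 Proof for Proposition 5

A transposition in $G$ would be an odd element supported in one orbit, so $T=1$. Apply Lemma B.4 with $K=P=Q=G$, taking the orbits of $G$ as the sets $O_j=D_j$. With Lemma B.1, this gives $|G|\le\mu(G)^2$.

For the example, let $\mathbb F_2^m$ act on $m$ pairs of coordinates, with the $i$-th basis vector swapping the $i$-th pair. Let $G$ be the binary Hamming code of length $m=2^r-1$. It has $2^m/(m+1)$ words and minimum distance three, so it satisfies the hypothesis. Its dual $G^\perp$ has $m+1$ words, and every nonzero one has weight $(m+1)/2$.

A continuous $G$-invariant function decomposes as
$$f=\sum_{u\in G^\perp}f_u,\qquad f_u(x)=2^{-m}\sum_{e\in\mathbb F_2^m}(-1)^{u\cdot e}f(e\cdot x).$$
Each $f_u$ is invariant under $G$. It is also invariant under the Young subgroup $W^{(u)}$ generated by the swaps of the pairs $i$ with $u_i=0$. Moreover $[G:G\cap W^{(u)}]\le2^{(m+1)/2}$. Placing the layers of Proposition 1 side by side, one for each $u$, gives
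$$\kappa(G)\le(2n+1)(m+1)\,2^{(m+1)/2}=\sqrt2\,(2n+1)(m+1)^{3/2}\,|G|^{1/2}.\qquad∎$$

### B.7 Proof for Corollary 6

Item 1 follows from $[G:T]^{1/3}\le\mu(G)\le\kappa(G)\le(2n+1)[G:T]$. Item 2 follows from Theorem 3 with $M=1$ and from Proposition 1.

Item 3 is an instance of the differential criterion of Pacini et al. (2025a), and we include the short argument. Let $\Delta(x)=\prod_{p<p'}(x_p-x_{p'})$. An MLP neuron with a nontrivial stabilizer has two equal input weights. It is therefore annihilated, as a distribution on $(0,1)^n$, by some $\partial_p-\partial_{p'}$, and hence by $\Delta(\partial)$.

If no hidden orbit has size $|G|$, then $\Delta(\partial)$ annihilates the network, and it also annihilates every uniform limit of such networks. It does not annihilate the symmetric polynomial $\Delta^2$. Indeed, writing $\Delta^2=\sum_\alpha c_\alpha x^\alpha$, homogeneity gives
$$\Delta(\partial)^2\Delta^2=\sum_\alpha\alpha!\,c_\alpha^2>0.\qquad∎$$
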